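\documentclass[journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\imag}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}

\title{Precision, Leakage, and Upload Cost in Analog Secure Distributed Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how many bits must be uploaded in secure distributed matrix multiplication (SDMM) of real matrices. The factors have sizes $t\times s$ and $s\times t$, the precision is $b$ bits, and any $X$ of the $N$ workers may learn $\delta\le1$ bits per entry, where $N$ and $X$ are fixed. For $2X<N\le4X$, we show that the optimal upload cost is asymptotically $\frac{N}{N-2X}(b+\frac12\log_2\min\{s,1/\delta\})$ bits per entry. This holds for both exact and approximate products when $\log\log(st)=o(b)$ and $b+\log t=s^{o(1)}$. The lower bound covers arbitrary nonlinear schemes in which the matrices are encoded independently into shares of fixed length, and each entry of the product is decoded from $(b+\log(st))^{O(1)}$ bits of the responses alone. With a vanishing error probability, the bound is attained even at zero leakage, where it is half the cost of the usual embedding in a prime field. The threshold $4X$ is sharp. For $N>4X$, and if also $b=o(\log\min\{s,1/\delta\})$, the optimal cost is asymptotically $\frac{N}{N-3X}\,b$.
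\end{abstract}

\section{Introduction}

In secure distributed matrix multiplication (SDMM), $N$ workers compute a product $AB$ from shares that hide the factors from any $X$ of them \cite{chang}. Over finite fields, the cost of a scheme is counted in field symbols. For example, the DFT scheme of \cite{mital} uploads $N/(N-2X)$ symbols for each input symbol.

For real data, one must also ask how long a symbol is. Suppose that the entries have $b$ bits and that the inner dimension is $s$. A prime field avoids overflow if its elements have about $2b+\log s$ bits. Makkonen and Hollanti \cite{MH} work instead with floating point numbers and Gaussian masks. This removes the overflow, but it leaks some information $\delta$ per entry, and their experiments show that the error grows as $\delta$ decreases.

Both methods therefore need longer words than an insecure computation. It is natural to ask whether this comes from the methods or from the problem. Secure storage has no such overhead, since $b$-bit entries can be masked modulo $2^b$. We show that for multiplication the overhead is unavoidable when $N\le4X$, and we determine it to first order.

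\subsection{Contributions and Related Work}

We fix $N$ and $X$ and consider factors of sizes $t\times s$ and $s\times t$. The encoders, the workers, and the decoder may be nonlinear. We require that the two encoders use independent randomness, that the shares have fixed length, and that each entry of $AB$ is decoded from at most $d$ bits of the responses, without access to the inputs or the masks. Let $U$ be the number of uploaded bits per input entry. For $0\le\delta\le1$, define
\begin{equation}\label{eq:w}
 w=b+\tfrac12\log\min\{s,1/\delta\},\qquad \nu=\lceil b+\log(st)\rceil ,
\end{equation}
where logarithms are in base 2. Our results are asymptotic as $w\to\infty$.

Our main result is Theorem~\ref{thm:main}. If $2X<N\le4X$, $d\le s/2$, and $\log d=o(w)$, then every scheme satisfies
\begin{equation}\label{eq:main}
 U\ge(1-o(1))\,\frac{N}{N-2X}\,w .
\end{equation}
This applies to the exact product of $b$-bit matrices with a vanishing error probability. If $\log(dw)=o(b)$, it also applies to products with a relative Frobenius error of order $2^{-b}$ on random inputs, which is the measure of error used in \cite{MH}. In particular, suppose that every worker receives a $1/(N-2X)$ fraction of the data in words of $W$ bits, and that $\delta\ge1/s$. Then the relative error times $\sqrt\delta$ is at least $2^{-(1+o(1))W}$, however the data is encoded.

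Theorem~\ref{thm:few} attains \eqref{eq:main} whenever $\nu=s^{o(1)}$. It does so even for $\delta=0$, with a vanishing error probability. The prime field embedding thus uses twice as many bits as perfect security requires.

For $N>4X$ and $\nu=s^{o(1)}$, Theorem~\ref{thm:many} gives a scheme with zero leakage and $U\le\frac{N}{N-3X}b+O(\log\nu)$. Theorem~\ref{thm:three} shows that this factor is optimal when $\log\nu=o(b)$ and $b=o(\log\min\{s,1/\delta\})$. In that range, the finite field rate $N/(N-2X)$ cannot be attained for real data.

The case $t=b=X=1$ may be of independent interest. Suppose that three or four workers compute the integer inner product of two sign vectors of length $s$, with perfect security, a vanishing error probability, and responses of $s^{o(1)}$ bits. Then they must receive $\Omega(s\log s)$ bits, whereas five workers need only $O(s\log\log s)$ bits. This is a superlinear lower bound for homomorphic secret sharing \cite{hss} that assumes no algebraic structure in the reconstruction.

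The analog schemes in \cite{MH,alcc,guo} come with analyses of their own leakage and error. To our knowledge, no lower bound for general schemes was known. The converses in \cite{cadambe,hu} concern additive noise and linear decoders when there are too few workers for exact recovery. The communication bounds in \cite{kakar,fosli} concern computation inside a finite field, where overflow does not arise. Quantized matrix multiplication without security is studied in \cite{op}.

Our constructions start from an integer version of the DFT scheme \cite{mital,MH}, with large masks as in integer secret sharing \cite{dt}. The mask distribution was used by Raz \cite{raz} for a different purpose. The compression of a sparse correction by low rank factorizations comes from \cite{jls}, and we multiply replicated shares as in \cite{maurer}. The lower bound extends the repeated Cauchy--Schwarz argument of \cite{bns} from pairs to long closed walks. It ends with a continuous form of the inner product bound of \cite{cg}, which we derive from Beckner's inequality \cite{beckner}. The main new step is to compare walks of many different lengths, in such a way that their costs add up to the length of the shares.

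\subsection{Organization}

Section~\ref{sec:prelim} collects the analytic tools, and Section~\ref{sec:model} defines the model. Section~\ref{sec:schemes} contains the constructions, and Section~\ref{sec:lower} contains the lower bounds. The closed walks are analyzed in the appendix.

\section{Preliminaries}\label{sec:prelim}

Information is measured in bits, and $1/0=\infty$. Implied constants, and sufficiently large constants denoted by $C$, depend only on $N$. For vectors, $\|\cdot\|$ is the Euclidean norm. For a matrix $H$, the Schatten norm is given by $\|H\|_{2L}^{2L}=\tr((HH^*)^L)$. It does not increase when $H$ is multiplied by a matrix of operator norm at most 1, and it satisfies H\"older's inequality $|\tr(H_1\cdots H_{2L})|\le\prod_j\|H_j\|_{2L}$.

\subsection{Tails and Densities}

We write $\gamma$ for a standard normal vector that is independent of everything else. Suppose that $u\in\RR^n$ has independent coordinates with $\EE e^{\lambda u_j}\le e^{\lambda^2/2}$ for all real $\lambda$. Averaging over a centered normal $\lambda$ of variance $1/2$ gives $\EE e^{u_j^2/4}\le\sqrt2$. Therefore,
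\begin{equation}\label{eq:tail}
 \Pr(\|u\|>R\sqrt n)\le2^{n/2}e^{-R^2n/4}.
\end{equation}
This applies to $\gamma$. By Hoeffding's lemma, it also applies when each $u_j$ is $k^{-1/2}$ times a sum of $k$ independent centered variables in $[-1,1]$.

If a real variable $u$ lies in every interval of length $\rho$ with probability $O(\rho)$, then $u+\rho'\gamma$ has density $O(1)$ for all $\rho'\ge\rho$. This follows by summing the normal density over consecutive intervals of length $\rho$.

\subsection{Fourier Transforms}

\begin{proposition}[\cite{beckner}]
Let $k\ge2$ and $1/k+1/k'=1$. If $f$ is a bounded probability density on $\RR^n$ with characteristic function $\varphi$, then
\[
 \|\varphi\|_{L^k}\le(2\pi)^{n/k}\bigl((k')^{1/k'}/k^{1/k}\bigr)^{n/2}\|f\|_{L^{k'}}.
\]
\end{proposition}

\begin{lemma}\label{lem:fourier}
Let $u,v\in\RR^n$ be independent, with densities bounded by $2^{\alpha n}$ and $2^{\beta n}$. For every invertible real matrix $\Theta$ and every real $k\ge2$,
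\[
 \bigl|\EE e^{\imag\ip{u}{\Theta v}}\bigr|^k\le\frac{(2\pi)^n(e/k)^{n/2}}{|\det\Theta|}\,2^{(\alpha+\beta)n}.
\]
\end{lemma}

\begin{proof}
Let $f$ and $\varphi$ be the density and the characteristic function of $u$. The left side is at most $\EE|\varphi(\Theta v)|^k\le2^{\beta n}|\det\Theta|^{-1}\|\varphi\|_{L^k}^k$. Now apply the proposition, together with $\|f\|_{L^{k'}}^k\le\sup f$ and $(k')^{k/k'}\le e$.
\end{proof}

\section{General Secure Distributed Matrix Multiplication}\label{sec:model}

For $b\ge1$, let $\Q_b$ be the set of $2^b$ equally spaced points from $-1$ to $1$.

\begin{definition}
A \emph{scheme} for $A\in\Q_b^{t\times s}$ and $B\in\Q_b^{s\times t}$ has three parts.
\begin{enumerate}
\item Two encoders with independent randomness map $A$ to $(\hat A_1,\dots,\hat A_N)$ and $B$ to $(\hat B_1,\dots,\hat B_N)$. The shares $\hat A_i$ and $\hat B_i$ lie in finite sets $\mathcal A_i$ and $\mathcal B_i$.
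\item Worker $i$ responds with a binary string that is a function of $(\hat A_i,\hat B_i)$.
\item For each $(j,k)$, a decision tree reads at most $d\ge1$ bits of the responses and outputs a real number $\hat C_{jk}$.
\end{enumerate}
The \emph{upload cost} is $U=\frac1{2ts}\sum_{i=1}^N(\log|\mathcal A_i|+\log|\mathcal B_i|)$.
\end{definition}

The bound $d$ prevents the user from downloading $A$ and $B$ and multiplying them locally. The schemes in \cite{chang,mital,MH} decode an entry from $O(1)$ words of each response, so they have $d=O(W)$ with words of $W$ bits. We use the security definition of \cite{MH}.

\begin{definition}
A scheme is \emph{$(X,\delta)$-secure} if $I(A;\hat A_\X)\le\delta ts$ and $I(B;\hat B_\X)\le\delta ts$ for all input distributions and all sets $\X$ of at most $X$ workers. It is \emph{$\varepsilon$-exact} if $\Pr(\hat C\ne AB)\le\varepsilon$ for all inputs. It is \emph{accurate} if
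\[
 \EE\|\hat C-AB\|_F^2\le4^{-b}st^2
\]
for all inputs. We always assume that $X\ge1$ and $0\le\delta\le1$.
\end{definition}

For independent uniform inputs, $\EE\|AB\|_F^2$ lies between $st^2/9$ and $st^2$. An accurate scheme therefore has a relative error of order $2^{-b}$. Our lower bounds use security and correctness only for these inputs, and only on average. They also cover randomized workers and decoders, since that randomness can be fixed.

\begin{remark}\label{rem:real}
A $(4^{-b-1}/s)$-exact scheme is accurate once its outputs are clipped to $[-s,s]$. Moreover, real inputs in $[-1,1]$ lead to the same asymptotic costs as inputs in $\Q_b$. A scheme for real inputs can be restricted to $\Q_b$. Conversely, independent unbiased rounding to $\Q_{b+3}$ changes an entry of $AB$ by a centered variable of variance at most $\frac2{49}4^{-b}s$, and it preserves security by the data processing inequality.
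\end{remark}

\section{SDMM over the Integers}\label{sec:schemes}

In this section, we multiply the inputs by $2^b-1$, so that they become integers of absolute value less than $2^b$. The rows of $A$ and the columns of $B$ are encoded independently. The workers compute exactly, so they use longer words internally than those they receive.

\subsection{Polynomial Encoding}

Let $M\ge1$ and $M+2X\le N$. Write $\Phi(z)=\prod_{i=1}^{M+2X}(z-i)$, and let $Q_j$ be the polynomial part of $\Phi(z)/z^{X+j}$. For $x=(x_1,\dots,x_M)$ and $y=(y_1,\dots,y_M)$ with $x_j,y_j\in\ZZ^\ell$, define
\begin{align*}
 f(z)&=\sum_{j=1}^Xr_jz^{j-1}+\sum_{j=1}^Mx_jz^{X+j-1},&
 g(z)&=\sum_{j=1}^Xr'_jz^{j-1}+\sum_{j=1}^My_jQ_j(z).
\end{align*}
For any noise vectors $r_j,r'_j\in\ZZ^\ell$, we call $(f(i))_{i=1}^N$ and $(g(i))_{i=1}^N$ \emph{valid sharings} of $x$ and $y$. Both polynomials have degree less than $M+X$.

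At infinity, $g/\Phi=\sum_jy_jz^{-X-j}+O(z^{-X-M-1})$. Hence the coefficient of $z^{-1}$ in $\ip fg/\Phi$ is $\ip xy$. Summing the residues gives
\begin{equation}\label{eq:decode}
 \ip xy=\sum_{i=1}^{M+2X}\frac{\ip{f(i)}{g(i)}}{\Phi'(i)} .
\end{equation}

\subsection{Security Analysis}

We describe the analysis for $f$, and the same argument applies to $g$. Let $|\X|=X$, and reduce $f$ modulo the monic polynomial $\prod_{i\in\X}(z-i)$. This shows that the shares of $\X$ equal those of the input $0$ with noise $r+a_\X$. Here $a_\X$ is an integer array that depends on $x$ but not on $r$, and its entries are bounded by $V=C2^b$.

For an integer $\sigma\ge V$, let $c(j)=\max\{\sigma-|j|,0\}$. We choose the entries of $r$ independently, taking the value $j$ with probability $c(j)^2/Z$, where $Z=\Theta(\sigma^3)$. Let $p$ be the distribution of $r$. The entries of the shares are $O(\sigma)$.

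\begin{lemma}\label{lem:noise}
Let $a$ be an integer array with entries bounded by $V$. Then $\sum_r|p(r+a)-p(r)|=O(\sqrt\ell\,V/\sigma)$. Furthermore, $r+a$ has relative entropy $O(\ell V^2/\sigma^2)$ with respect to a distribution that does not depend on $a$.
\end{lemma}

\begin{proof}
Consider one coordinate, and let $p_a(j)=c(j-a)^2/Z$. All sums below are over $|j|\le2\sigma$. As $|c(j-a)-c(j)|\le V$, we have $\sum(\sqrt{p_a}-\sqrt{p_0})^2=O(V^2/\sigma^2)$. The squared Hellinger distance is subadditive over products, which gives the first claim.

Let $q=(c^2+V^2)/Z$. Then $\sum q=1+O(V^2/\sigma^2)$ and $|p_a-q|\le2V(c+V)/Z$, so $(p_a-q)^2/q\le8V^2/Z$. By Jensen's inequality, the relative entropy of $p_a$ with respect to $q/\sum q$ is at most
\[
 \log\sum q+\log\sum\frac{p_a^2}{q}
 =\log\sum q+\log\Bigl(2-\sum q+\sum\frac{(p_a-q)^2}{q}\Bigr)=O(V^2/\sigma^2).
\]
The second claim follows by adding over the $X\ell$ coordinates.
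\end{proof}

We next exchange a small leakage for a small probability of failure. A share may now also be an erasure symbol $\perp$.

\begin{lemma}\label{lem:perfect}
Let $0<\eta<1/2$ and $\sigma=\lceil2^b\sqrt\ell\,\eta^{-C}\rceil$. There is an encoder whose shares are either $\perp$ or vectors in $\ZZ^\ell$ with entries $O(\sigma)$, and which has the following properties. The joint distribution of any $X$ shares does not depend on $x$. For every $x$, the encoder privately declares success with probability at least $1-\eta$, and in that case it outputs a valid sharing of $x$.
\end{lemma}

\begin{proof}
Let $k\ge2$ be an integer. A \emph{step} adds one of the arrays $\pm a_\X$ to $r$. Call $r$ \emph{bad} if $p(r)=0$, or if some step from $r$ changes $p$ by more than $p(r)/k$. Let $\chi(r)=\min\{1,j/k\}$, where $j$ is the least number of steps from $r$ to a bad point. Draw $r$ from $p$. With probability $\chi(r)$ share $x$ with noise $r$, and otherwise share $0$ with noise $r$. Let $\mu_x$ be the distribution of the shares.

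By Lemma~\ref{lem:noise}, the bad points have total probability $O(k\sqrt\ell\,V/\sigma)$. If $\chi(r)<1$, then a shortest path leads to a bad point $r+a$ with $p(r+a)\ge(1-1/k)^kp(r)\ge p(r)/4$. There are $k^{O(1)}$ possible differences $a$. Hence we fail to share $x$ with probability at most $k^{O(1)}\sqrt\ell\,V/\sigma$.

For $a=a_\X$, the shares of $\X$ are those of the input $0$ with the noise distribution
\[
 p(r)+p(r-a)\chi(r-a)-p(r)\chi(r).
\]
A step changes $\chi$ by at most $1/k$. If $\chi(r-a)>0$, then $r-a$ is not bad, so $|p(r-a)-p(r)|\le2p(r)/k$. The display therefore differs from $p(r)$ by at most $3p(r)/k$. Writing $\mu_{x,S}$ for the marginal on a set $S$ of at most $X$ workers, we obtain the pointwise bound
\begin{equation}\label{eq:pointwise}
 |\mu_{x,S}-\mu_{0,S}|\le\tfrac3k\mu_{0,S}.
\end{equation}

By downward induction, choose integers $c_S$ for $|S|\le X$ such that $\sum_{S\supseteq T}c_S=1$ whenever $|T|\le X$. Let square brackets extend a measure on the shares of $S$ by giving $\perp$ to all other workers. Consider
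\[
 \mu_x+\sum_{|S|\le X}\Bigl[c_S(\mu_{0,S}-\mu_{x,S})+\tfrac3k|c_S|\,\mu_{0,S}\Bigr].
\]
Every bracket is nonnegative by \eqref{eq:pointwise}. Fix $|T|\le X$ and values other than $\perp$ for the shares of $T$. The mass of this event does not depend on $x$, because $\mu_{x,T}$ appears with the coefficient $1-\sum_{S\supseteq T}c_S=0$. By inclusion--exclusion, these masses determine all marginals on $X$ workers. The total mass is $1+O(1/k)$, and it does not depend on $x$ either.

The encoder samples from this mixture after normalization. It declares success if it uses the term $\mu_x$ and shares $x$. Taking $k$ to be a large multiple of $\lceil1/\eta\rceil$ proves the claim.
\end{proof}

\subsection{More than $2X$ Workers}

\begin{theorem}\label{thm:few}
Let $N>2X$, and suppose that $s,w\to\infty$ with $\nu=s^{o(1)}$. There are $(X,\delta)$-secure, $(4^{-b-1}/s)$-exact schemes with $d=\nu^{O(1)}$ and
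\[
 U\le(1+o(1))\frac{N}{N-2X}\,w .
\]
\end{theorem}

\begin{proof}
Set $M=N-2X$. If $\delta\ge1/s$, pad the rows and columns with zeros, and use valid sharings with $\ell=\lceil s/M\rceil$ and $\sigma=\lceil CV/\sqrt\delta\rceil$. Mutual information is at most the average relative entropy with respect to any fixed distribution, so Lemma~\ref{lem:noise} gives $(X,\delta)$-security. An entry of a share takes $w+O(1)$ bits, and \eqref{eq:decode} recovers the product without error.

If $\delta<1/s$, we give a scheme with zero leakage. Let $\eta=1/w$, $m=\lceil Cw^2\nu\rceil$, and $\ell=\lceil s/(Mm)\rceil$. Divide a padded row or column into $m$ blocks of length $M\ell$. Run the encoder of Lemma~\ref{lem:perfect} in $m'=\lceil m/(1-2\eta)\rceil$ consecutive slots. In each slot, encode the first block that has not yet succeeded, or zero if there is none. Given all previous slots, the shares of any $X$ workers have a fixed distribution, so their entire view has a fixed distribution. Share the $m'$ success indicators additively modulo 2 among all $N$ workers.

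For each row and column, the workers return their shares of the indicators and the inner products of all pairs of slots. The decoder matches the successful slots and applies \eqref{eq:decode}. By Azuma's inequality, a row or column has fewer than $m$ successes with probability at most $e^{-\eta^2m/2}$. A union bound over the $2t$ rows and columns gives the stated error probability. Finally, $m=o(s)$, so each worker receives $m'(\ell(w+O(\log w))+O(1))=(1+o(1))sw/M$ bits per row or column.
\end{proof}

\subsection{More than $4X$ Workers}

With more workers, we can apply Lemma~\ref{lem:perfect} with $\ell=1$ and repair the failures without revealing where they are.

\begin{theorem}\label{thm:many}
Let $N>4X$, and suppose that $s\to\infty$ with $\nu=s^{o(1)}$. There are $(X,0)$-secure, $(4^{-b-1}/s)$-exact schemes with $d=O(\nu)$ and
\[
 U\le\frac{N}{N-3X}\,b+O(\log\nu).
\]
\end{theorem}

\begin{proof}
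Set $M=N-3X$ and $k=\nu^2$. Encode each group of $M$ entries of a row independently by Lemma~\ref{lem:perfect}, with $\ell=1$ and $\eta=k^{-2}$. A share takes $b+O(\log\nu)$ bits. Let $\hat x_i$ be the vector of the shares of worker $i$, with $\perp$ read as zero. There is a valid sharing $f(i)=\hat x_i+e_i$ of the row in which all $e_i$ vanish on the successful groups.

Fix a prime $q>\max\{N,2\cdot4^bs\}$ with $\log q=O(\nu)$, and compute modulo $q$. Cut each $e_i$ into $k\times k$ matrices, padding with zeros. Such a matrix has at least $j$ nonzero entries with probability at most $1/j!$. Hence, apart from the allowed error probability, all these matrices for all rows and columns have at most $C\nu$ nonzero entries. Factor each one as $YZ$, where $Y$ is $k\times C\nu$ and $Z$ is $C\nu\times k$. If this is impossible, use zero matrices.

Write $Y=\sum_TY_T$ and $Z=\sum_TZ_T$ as independent uniform additive sharings, indexed by the sets $T$ of $X$ workers. Give $Y_T$ and $Z_T$ to all workers outside $T$. Any $X$ workers miss one term of each sum, so these shares reveal nothing. They take $O(k\nu^2)=O(k^2)$ bits per matrix, which adds $O(1)$ to $U$. Expanding $YZ$ expresses $e_i$ as a sum of \emph{pieces}, each of which is known to at least $N-2X$ workers. Treat a column in the same way, with $g(i)=\hat y_i+e'_i$.

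It remains to compute the terms of \eqref{eq:decode}, which we write as
\[
 \ip{f(i)}{g(i)}=\ip{\hat x_i}{\hat y_i}+\ip{e_i}{g(i)}+\ip{f(i)}{e'_i}-\ip{e_i}{e'_i}.
\]
Worker $i$ knows the first term. Since $N>4X$, a piece of any $e_i$ and a piece of any $e'_j$ are both known to some worker. This handles the last term. For the second term, fix a piece of $e_i$ and a set $S$ of $N-2X=M+X$ workers who know it. By interpolation, $g(i)$ is a fixed linear combination of the vectors $\hat y_j+e'_j$ for $j\in S$. Worker $j$ knows the inner product of the piece with $\hat y_j$, and its inner product with $e'_j$ was handled above. The third term is symmetric.

Thus each worker returns one residue per entry, and the sum of these residues is $\ip xy$ modulo $q$. This determines $\ip xy$.
\end{proof}

\section{Lower Bounds on the Upload Cost}\label{sec:lower}

Fix an $(X,\delta)$-secure scheme with independent uniform inputs. Put
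\[
 n=ts,\qquad \Delta=4(\delta n+1),\qquad \Lambda=\min\{s/(2d),1/\delta\}.
\]
We only use the diagonal errors $e_i=(AB)_{ii}-\hat C_{ii}$, through a condition of the form
\begin{equation}\label{eq:error}
 \Pr\Bigl(\sum_{i=1}^te_i^2>4^{-p}n\Bigr)\le\frac1{32\kappa^2},\qquad\kappa\ge2.
\end{equation}
An $\varepsilon$-exact scheme satisfies this with $p=\infty$ whenever $\kappa\le(32\varepsilon)^{-1/2}$. For an accurate scheme, some cyclic relabeling of the columns of $B$ gives $\EE\sum_ie_i^2\le4^{-b}n$. By Markov's inequality, \eqref{eq:error} then holds for every $\kappa$ with $p=b-\log\kappa-3$.

Let $x,y\in\Q_b^n$ list the rows of $A$ and the columns of $B$. An \emph{outcome} $\omega$ of the first encoder consists of $x$ and all of its shares. We denote its distribution by $P$ and ignore outcomes of probability zero. The same terms apply to the second encoder.

Let $z$ denote the shares of a set $G$ of at most $X$ workers. An outcome is \emph{typical for $G$} if $P(x\mid z)\le2^{\Delta-bn}$. The variable $\log(2^{bn}P(x\mid z))$ has mean at most $\delta n$, and its negative part has mean at most 1. By Markov's inequality, an outcome is typical for $G$ with probability at least $3/4$.

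\subsection{Probes}

The idea is to change the input many times, keeping alternately the shares of $G$ and the shares of $G'$ fixed, until the walk closes up. The alternating sum of the inputs is then invisible to both sets. If the shares are short, then walks close up often, and this sum must be well spread. We isolate the properties that we need.

\begin{definition}
A \emph{probe} of length $2L$ for the sets $(G,G')$ is a random sequence of outcomes $\omega_1,\dots,\omega_{2L}$ with the following property. Let $\pi$ be the distribution of $\omega_1$. For every complex function $F$, and all functions $f,f'$ of modulus at most 1 that depend only on the shares of $G$ and $G'$, respectively,
\begin{equation}\label{eq:probe}
 |\EE_\pi[Fff']|^{2L}\le\EE\prod_{j=1}^LF(\omega_{2j-1})\overline{F(\omega_{2j})}.
\end{equation}
In particular, the right side is real. If $x_j$ is the input in $\omega_j$, then the \emph{displacement} of the probe is $u=(2L)^{-1/2}\sum_{j=1}^L(x_{2j-1}-x_{2j})$. The probe is \emph{$(\kappa,R,\rho,\alpha)$-good} if
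\begin{enumerate}
\item $\pi\le4\kappa P$ pointwise,
\item $\Pr(\|u\|>R\sqrt n)\le2^{-R^2n/10}$, and
\item the density of $u+\rho\gamma$ is at most $2^{\alpha n}$.
\end{enumerate}
\end{definition}

Taking $F=e^{\imag\ip x\xi}$ shows that a displacement has a nonnegative characteristic function. The next lemma is proved in the appendix. Its point is that the length of the shares bounds the \emph{sum} of the exponents $\alpha_j$.

\begin{lemma}\label{lem:probes}
Let $|G|,|G'|\le X$, and suppose that the shares of $G'$ take at most $m$ values. Let $K\ge2$ and $J\ge0$ be integers with $K^J\le\min\{n,1/\delta\}$. Let $\kappa\ge2$ and $R^2\ge C(1+\log K+\frac1n\log m)$. Then there are probes for $(G,G')$ of lengths $2K^j$, for $0\le j\le J$, and numbers $\alpha_j$ such that the $j$th probe is $(\kappa,R,\rho,\alpha_j)$-good. This holds for all $\rho\ge2^{-b}$ if $j=0$, and for all $\rho\ge R/\sqrt K$ if $j\ge1$. Furthermore,
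\[
 \sum_{j=0}^J\alpha_j\le\frac{\log m}n+O(J+1)+O\Bigl(\frac{(J+1)^2}\kappa\Bigl(1+\frac{\log m}n\Bigr)\Bigr).
\]
\end{lemma}

\subsection{The Constraint Imposed by the Decoder}

We now show that the displacements of the two encoders cannot both be well spread.

\begin{lemma}\label{lem:pair}
Assume \eqref{eq:error}, and partition the workers into possibly empty sets $G_1,\dots,G_4$. Suppose that the first encoder has a $(\kappa,R,\rho,\alpha)$-good probe of length $2L$ for $(G_1,G_2)$, and that the second has a $(\kappa,R,\rho,\beta)$-good probe of length $2L'$ for $(G_3,G_4)$. If $R\ge C$, $0<\rho\le1$, $\rho\ge\sqrt d\,2^{-p}$, and $LL'\le s/(2d)$, then
\[
 \alpha+\beta\ge\log\frac1{\rho R}-O(1).
\]
\end{lemma}

\begin{proof}
Draw outcomes $\omega,\omega'$ of the two encoders independently from the marginals $\pi,\pi'$ of the probes. This multiplies probabilities by at most $16\kappa^2$. Put $\theta=\sqrt{d/s}/(2\rho R)$. By \eqref{eq:error}, we have $\theta^2\sum_ie_i^2\le t$ with probability at least $1/2$.

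\emph{Choosing a frequency.} Let $\tau_1,\dots,\tau_t$ be independent with density $\frac32(1-|\tau|)^2$ on $[-1,1]$. Their characteristic function is $6(\xi-\sin\xi)/\xi^3$, which is at least $ce^{-\xi^2}$ for a constant $c>0$. Hence
\[
 \EE_\tau\EE_{\pi,\pi'}\exp\Bigl(\imag\theta\sum_i\tau_ie_i\Bigr)\ge\tfrac12(c/e)^t .
\]
We also have $\Pr(\prod_i|\tau_i|<c_1^t)\le(c_1^{1/2}\EE|\tau_1|^{-1/2})^t$, which is at most $\frac14(c/e)^t$ for a small constant $c_1>0$. We may therefore fix $\tau$ such that $\prod_i|\tau_i|\ge c_1^t$ and the inner expectation has modulus at least $2^{-O(t)}$. Let $D$ be the diagonal matrix with $\ip x{Dy}=\theta\sum_i\tau_i(AB)_{ii}$.

\emph{Removing the workers.} The $t$ decision trees of the diagonal have at most $2^{td}$ joint transcripts. A transcript determines all $\hat C_{ii}$. Its indicator is a product $f_1f_2f_3f_4$ of indicators, where $f_j$ depends only on the shares of $A$ and $B$ held by $G_j$. Thus some transcript satisfies
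\[
 \zeta=\bigl|\EE_{\pi,\pi'}[e^{\imag\ip x{Dy}}f_1f_2f_3f_4]\bigr|\ge2^{-O(td)}.
\]
Let $u$ and $v$ be the displacements of the two probes, drawn independently. For each fixed $\omega'$, apply \eqref{eq:probe} to the first probe with $F=e^{\imag\ip x{Dy}}f_3f_4$. By Jensen's inequality,
\[
 \zeta^{2L}\le\EE_{\omega_1,\dots,\omega_{2L}}\EE_{\pi'}\Bigl[e^{\imag\sqrt{2L}\ip u{Dy}}\prod_{j=1}^{2L}f_3(\omega_j,\omega')\prod_{j=1}^{2L}f_4(\omega_j,\omega')\Bigr].
\]
For fixed $\omega_1,\dots,\omega_{2L}$, the two products depend only on the shares of $B$ held by $G_3$ and $G_4$, respectively. We apply Jensen's inequality again, and then \eqref{eq:probe} for the second probe. With $\Theta=2\sqrt{LL'}D$ and $k=s/(LL'd)\ge2$, this gives
\begin{equation}\label{eq:bias}
 \EE e^{\imag\ip u{\Theta v}}\ge\zeta^{4LL'}\ge2^{-O(n/k)}.
\end{equation}
The diagonal entries of $\Theta$ have modulus at most $1/(\rho R\sqrt k)$, and $|\det\Theta|\ge(c_1/(\rho R\sqrt k))^n$.

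\emph{Smoothing.} The left side of \eqref{eq:bias} is $\EE\varphi(\Theta v)$, where $\varphi\ge0$ is the characteristic function of $u$. Since $R$ is large, the event $\|v\|>R\sqrt n$ contributes at most half of it. Outside this event, replacing $u$ by $\tilde u=u+\rho\gamma$ multiplies $\varphi(\Theta v)$ by $e^{-\rho^2\|\Theta v\|^2/2}\ge e^{-n/(2k)}$. As $n/k\ge1$, the bound $2^{-O(n/k)}$ still holds for $(\tilde u,v)$.

By \eqref{eq:tail}, $\Pr(\|\tilde u\|>2R\sqrt n)\le2\cdot2^{-R^2n/10}$. The characteristic function of $v$ is also nonnegative, so the same argument replaces $v$ by $\tilde v=v+\rho\gamma'$, where $\gamma'$ is an independent copy of $\gamma$. Finally, Lemma~\ref{lem:fourier} for $(\tilde u,\tilde v)$ gives $2^{-O(n)}\le(\rho R)^n2^{(\alpha+\beta)n}$.
\end{proof}

\subsection{At Most $4X$ Workers}

Lemma~\ref{lem:pair} restricts the product of the lengths of the probes. We therefore pair the long probes of one encoder with the short probes of the other.

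\begin{theorem}\label{thm:main}
Let $2X<N\le4X$. Consider a sequence of $(X,\delta)$-secure schemes with $w\to\infty$, $d\le s/2$, and $\log d=o(w)$. Suppose that the schemes are $o(1)$-exact, or that they are accurate and $\log(dw)=o(b)$. Then
\[
 U\ge(1-o(1))\frac N{N-2X}\Bigl(b+\frac12\log\min\{s,1/\delta\}\Bigr).
\]
\end{theorem}

\begin{proof}
We may assume that $U\le Nw$. Let $M=N-2X\le2X$. Partition the workers so that $|G_1|=|G_3|=X$ and the sizes of $G_2,G_4$ are $\lfloor M/2\rfloor,\lceil M/2\rceil$ in either order. All four sets have size at most $X$. Let $m=\prod_{i\in G_2}|\mathcal A_i|$ and $m'=\prod_{i\in G_4}|\mathcal B_i|$. By averaging over such partitions, we may assume that
\begin{equation}\label{eq:average}
 \frac{\log m+\log m'}n\le\frac MN\,U .
\end{equation}

We choose $\kappa$ satisfying \eqref{eq:error} and an integer $K$ such that
\[
 \log w=o(\log K),\qquad\log K=o(w),\qquad(w/\log K)^2=o(\kappa).
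\]
In the exact case, take $\kappa\to\infty$ and let $w/\log K$ tend to infinity slowly enough. In the accurate case, take $\kappa=w^2$ and $\log K=\lceil\sqrt{b\log w}\rceil$. Then we also have $p-\frac12\log d=b-o(b)$ and $\log K=o(b)$.

Let $J$ be the largest nonnegative integer with $K^{J+1}\le\Lambda$, or zero if there is none. Then $J+1=O(w/\log K)$ and
\begin{equation}\label{eq:J}
 \tfrac J2\log K\ge\tfrac12\log\Lambda-\log K\ge w-b-o(w).
\end{equation}
Apply Lemma~\ref{lem:probes} with $R^2=Cw$ to the first encoder and $(G_1,G_2)$, and to the second encoder and $(G_3,G_4)$. We obtain exponents $\alpha_j$ and $\beta_j$ with
\begin{equation}\label{eq:budget}
 \sum_{j=0}^J(\alpha_j+\beta_j)\le\frac{\log m+\log m'}n+o(w).
\end{equation}
Lemma~\ref{lem:pair} for the two shortest probes, with $\rho=\max\{2^{-b},\sqrt d\,2^{-p}\}$, gives
\[
 \alpha_0+\beta_0\ge b-o(w).
\]
For $1\le j\le J$, we pair the probes with indices $j$ and $J+1-j$. Here $LL'=K^{J+1}\le s/(2d)$, and $\rho=R/\sqrt K$ eventually lies between $\sqrt d\,2^{-p}$ and 1. Hence
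\[
 \alpha_j+\beta_{J+1-j}\ge\tfrac12\log K-O(\log w).
\]
Add these inequalities, and use \eqref{eq:J} and $J\log w=o(w)$. This shows that the left side of \eqref{eq:budget} is at least $w-o(w)$. The theorem follows from \eqref{eq:average}.
\end{proof}

\subsection{More than $4X$ Workers}

When the workers cannot be covered by four coalitions, we use long probes for one encoder only.

\begin{theorem}\label{thm:three}
Let $N>4X$. Consider a sequence of $(X,\delta)$-secure schemes with $d\le s/2$, $b\to\infty$, and $b=o(\log\Lambda)$. Suppose that the schemes are $o(1)$-exact, or that they are accurate and $\log d=o(b)$. Then
\[
 U\ge(1-o(1))\frac N{N-3X}\,b .
\]
\end{theorem}

\begin{proof}
We may assume that $U\le Nb$. Partition the workers so that $|G_1|=|G_2|=|G_3|=X$, and let $m'=\prod_{i\in G_4}|\mathcal B_i|$. Choose $\kappa\to\infty$ satisfying \eqref{eq:error}, with $\kappa=b$ in the accurate case. Put $\rho=\max\{2^{-b},\sqrt d\,2^{-p}\}$, $K=2^{3b}$, and $R^2=Cb$. Then $\log(1/(\rho R))=b-o(b)$, and eventually $R/\sqrt K\le\rho\le1$.

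Let $J\to\infty$ so slowly that $K^J\le\Lambda$ and $J=o(\kappa)$. By Lemma~\ref{lem:probes}, one of the $J+1$ probes of the first encoder for $(G_1,G_2)$ is $(\kappa,R,\rho,\alpha)$-good with $\alpha\le o(b)$.

For the second encoder, let $\pi'$ be the distribution of an outcome conditioned on being typical for $G_3$. Let $z=(z_3,z_4)$ denote the shares of $G_3$ and $G_4$. Draw $z$ according to $\pi'$, and then draw two outcomes independently from $\pi'(\cdot\mid z)$. By the Cauchy--Schwarz inequality, this is a probe of length 2 for $(G_3\cup G_4,\emptyset)$. Its displacement $v$ satisfies $\|v\|\le\sqrt{2n}$, and it takes any given value with probability at most
\[
 \sum_z\max_y\pi'(y,z)\le m'\sum_{z_3}2\Pr(z_3)\,2^{\Delta-bn}=2m'\,2^{\Delta-bn}.
\]
The values of $v$ lie in a cubic lattice with spacing of order $2^{-b}$, and $\rho\ge2^{-b}$. Hence $v+\rho\gamma$ has density at most $m'2^{O(n)}$, and this probe is good with $\beta=\frac1n\log m'+O(1)$.

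Lemma~\ref{lem:pair} now gives $\log m'\ge(b-o(b))n$. This holds for every set $G_4$ of $N-3X$ workers, and by symmetry also for the shares of $A$. Averaging over $G_4$ completes the proof.
\end{proof}

Together with Theorems~\ref{thm:few} and~\ref{thm:many} and Remark~\ref{rem:real}, these bounds give the following.

\begin{corollary}
Let $s\to\infty$, $\nu=s^{o(1)}$, and $d=\nu^C$. Let $U^*$ be the least upload cost of an $(X,\delta)$-secure scheme, either among accurate schemes or among $\varepsilon$-exact schemes with $4^{-b-1}/s\le\varepsilon=o(1)$. If $\log\nu=o(b)$, then
\[
 U^*=(1+o(1))\cdot
 \begin{cases}
 \frac N{N-2X}\,w&\text{if }2X<N\le4X,\\[2pt]
 \frac N{N-3X}\,b&\text{if }N>4X\text{ and }b=o(\log\min\{s,1/\delta\}).
 \end{cases}
\]
For $\varepsilon$-exact schemes, the first case needs only $\log\nu=o(w)$, which always holds when $\delta\le1/s$.
\end{corollary}

\section{Conclusion}

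Within our model and parameter ranges, the trade-off between leakage and accuracy is inherent to SDMM with $N\le4X$ workers. To first order, a word needs one bit for each bit of precision, and one more bit whenever the leakage is divided by four, until the leakage reaches $1/s$. Beyond that point, perfect security costs no more. With $N>4X$ workers, the dependence on the dimensions becomes at most doubly logarithmic.

We have not determined the optimal cost for $N>4X$ when $b$ is comparable to $\log\min\{s,1/\delta\}$, or for factors with different numbers of entries. Our estimates are asymptotic, and we have not analyzed the running time of the encoders with zero leakage.

\appendix[Construction of the Probes]

In this appendix, we prove Lemma~\ref{lem:probes}. Let $z(\omega)$ and $z'(\omega)$ be the shares of $G$ and $G'$, and write $P(z)$ and $P(z')$ for their marginal probabilities. For a function $F$ of the outcome, define the matrix
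\[
 H[F]_{z,z'}=\sum_{\omega:\ z(\omega)=z,\ z'(\omega)=z'}\frac{P(\omega)F(\omega)}{\sqrt{P(z)P(z')}} .
\]
Its rank is at most $m$. If $|F|\le1$, then its operator norm is at most 1 by the Cauchy--Schwarz inequality.

A \emph{path} is a sequence $\omega_1,\dots,\omega_{2L}$ with $z'(\omega_{2j-1})=z'(\omega_{2j})$ for $j\le L$ and $z(\omega_{2j})=z(\omega_{2j+1})$ for $j<L$. It is a \emph{loop} if also $z(\omega_{2L})=z(\omega_1)$. Its weight is
\[
 \wt=\prod_{i=1}^{2L}\frac{P(\omega_i)}{\sqrt{P(z(\omega_i))P(z'(\omega_i))}} .
\]
Expanding the trace gives
\begin{equation}\label{eq:trace}
 \|H[F]\|_{2L}^{2L}=\sum_{\text{loops}}\wt\cdot\prod_{j=1}^LF(\omega_{2j-1})\overline{F(\omega_{2j})}.
\end{equation}
For a nonzero function $h$ with values in $[0,1]$, put $Z_L(h)=\|H[h]\|_{2L}^{2L}$. Testing $H[h]$ on the unit vectors $\sqrt{P(z)}$ and $\sqrt{P(z')}$, and using the bounds on its rank and norm, we get
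\begin{equation}\label{eq:Z}
 (\EE_Ph)^{2L}\le Z_L(h)\le m .
\end{equation}
The \emph{$h$-loop} is the random loop with probabilities $\wt\cdot\prod_ih(\omega_i)/Z_L(h)$. Its distribution is invariant under reversal and under shifts by two positions. Hence all $\omega_i$ have the same distribution $\pi$.

\begin{lemma}\label{lem:loop}
The $h$-loop is a probe for $(G,G')$.
\end{lemma}

\begin{proof}
We have $Z_L(h)\,\EE_\pi[Fff']=\tr\bigl(H[hFff']H[h]^*(H[h]H[h]^*)^{L-1}\bigr)$. The factors $f$ and $f'$ multiply $H[hF]$ by diagonal matrices of norm at most 1. H\"older's inequality therefore gives $|\EE_\pi[Fff']|\le\|H[hF]\|_{2L}/\|H[h]\|_{2L}$. By \eqref{eq:trace}, this is \eqref{eq:probe}.
\end{proof}

Without reweighting, most loops might consist of rare outcomes on which the decoder fails. The following choice of $h$ prevents this. Put $\lambda=(\log m+4n)/(\kappa-1)$.

\begin{lemma}\label{lem:weights}
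Let $S$ be a set of outcomes with $P(S)\ge1/4$, and let $L\le n$. There is a function $h$ with values in $[0,1]$ and support $S$ such that
\[
 \pi\le4\kappa P,\qquad\EE_P[-2L\log h\mid S]\le\lambda,\qquad\log Z_L(h)\ge-4n-\lambda .
\]
\end{lemma}

\begin{proof}
Write $E(h)=\EE_P[-2L\log h\mid S]$. By \eqref{eq:Z} and Jensen's inequality, $\log Z_L(h)\ge-4n-E(h)$. Thus
\[
 \Psi(h)=\log Z_L(h)+\kappa E(h)\ge-4n+(\kappa-1)E(h).
\]
The right side tends to infinity if a value of $h$ on $S$ tends to zero, so $\Psi$ attains a minimum on $(0,1]^S$. This minimum is at most $\Psi(1_S)\le\log m$. Therefore the minimizer has $E(h)\le\lambda$, which gives the last two claims.

Any value $h(\omega)$ with $\omega\in S$ can be decreased. Hence the derivative of $\Psi$ with respect to $\log h(\omega)$ is at most zero at the minimizer. This derivative equals $2L\pi(\omega)-2L\kappa P(\omega\mid S)$, which gives the first claim.
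\end{proof}

Let $S_0$ be the set of outcomes that are typical for both $G$ and $G'$, so that $P(S_0)\ge1/2$. We say that a sequence of inputs is \emph{$\Gamma$-dominated} if its distribution is pointwise at most $\Gamma$ times that of independent uniform inputs. This forces $\Gamma\ge1$.

\begin{lemma}\label{lem:dominated}
Let $h$ have support $S\subseteq S_0$. The inputs of the $h$-loop of length $2L$ are $\Gamma$-dominated with $\Gamma=2^{2L\Delta}m/Z_L(h)$. For $1\le\ell<L$, its first $2(L-\ell)$ inputs are $\Gamma$-dominated with $\Gamma=2^{2L\Delta}Z_\ell(1_S)/Z_L(h)$.
\end{lemma}

\begin{proof}
Consider the following random walk. From a value $z$, it draws $\omega$ from $P(\cdot\mid z)$ and moves to $z'(\omega)$. From a value $z'$, it draws $\omega$ from $P(\cdot\mid z')$ and moves to $z(\omega)$. By typicality, from any starting point,
\begin{equation}\label{eq:walk}
 \Pr(\text{the first $k$ outcomes lie in $S_0$ and have prescribed inputs})\le2^{k(\Delta-bn)}.
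\end{equation}
The weight of a loop is the probability that the walk from $z'(\omega_1)$ draws $\omega_2,\dots,\omega_{2L},\omega_1$. There are at most $m$ such starting points, and $h\le1$. This proves the first claim.

For the second claim, let $T=(H[1_S]H[1_S]^*)^\ell$. This matrix is positive semidefinite, and $\tr T=Z_\ell(1_S)$. Consider a path in $S$ of length $2(L-\ell)$ from a value $z_1$ of $z$ to a value $z_2$ of $z$. Let $q_1$ and $q_2$ be the probabilities that the walk follows it forwards from $z_1$ and backwards from $z_2$. Its weight is $\sqrt{q_1q_2}$. The loops in $S$ of length $2L$ that begin with this path have total weight
\[
 \sqrt{q_1q_2}\,T_{z_2,z_1}\le\sqrt{q_1T_{z_1,z_1}\cdot q_2T_{z_2,z_2}}\le\tfrac12\bigl(q_1T_{z_1,z_1}+q_2T_{z_2,z_2}\bigr).
\]
Sum this over the paths with prescribed inputs. By \eqref{eq:walk}, the sum is at most $2^{2(L-\ell)(\Delta-bn)}\tr T$. Dividing by $Z_L(h)$ proves the claim.
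\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probes}]
Let $L_j=K^j$, and note that $L_j\le n$ and $L_j\Delta\le8n$. For $j=0,\dots,J$, let $h_j$ be given by Lemma~\ref{lem:weights} for $S_j$ and $L_j$. Put $Y_j=Z_{L_j}(h_j)$ and
\[
 S_{j+1}=\{\omega\in S_j:\ h_j(\omega)^{2L_j}\ge2^{-4(J+1)\lambda}\}.
\]
By Markov's inequality, each step removes probability at most $1/(4(J+1))$. Thus $P(S_j)\ge1/4$ throughout. The $j$th probe is the $h_j$-loop of length $2L_j$. It is a probe by Lemma~\ref{lem:loop}, and it satisfies $\pi\le4\kappa P$.

\emph{Tails.} By Lemmas~\ref{lem:weights} and~\ref{lem:dominated}, the inputs of each probe are $2^{O(n+\log m)}$-dominated. By \eqref{eq:tail} and the assumption on $R$, a signed sum of any $k$ of these inputs has norm greater than $R\sqrt{kn}$ with probability at most $2^{-R^2n/10}$. This includes the required bound for the displacement.

\emph{Telescoping.} For $j\ge1$, the definition of $S_j$ and \eqref{eq:trace} give $Z_{L_{j-1}}(1_{S_j})\le2^{4(J+1)\lambda}Y_{j-1}$. Define
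\[
 \Gamma_0=2^{16n}\frac m{Y_0},\qquad\Gamma_j=2^{16n+4(J+1)\lambda}\frac{Y_{j-1}}{Y_j}\quad(j\ge1).
\]
By Lemma~\ref{lem:dominated}, the two inputs of probe $0$ are $\Gamma_0$-dominated, and the first $2(L_j-L_{j-1})$ inputs of probe $j\ge1$ are $\Gamma_j$-dominated. Since $\log Y_J\ge-4n-\lambda$,
\[
 \sum_{j=0}^J\log\Gamma_j\le\log m+O((J+1)n)+O((J+1)^2\lambda).
\]
It remains to prove the density bounds with $\alpha_j=\frac1n\log\Gamma_j+O(1)$. Further smoothing does not increase the maximum of a density, so it suffices to treat the smallest allowed $\rho$.

\emph{Densities.} Let $j=0$ and $\rho=2^{-b}$. For independent uniform inputs, a coordinate of $(x_1-x_2)/\sqrt2$ lies in an interval of length $\rho$ with probability $O(\rho)$. By domination, $u+\rho\gamma$ has density at most $\Gamma_02^{O(n)}$.

Let $j\ge1$ and $\rho=R/\sqrt K$. Write $u=u'+u''$, where $u'$ contains the first $2(L_j-L_{j-1})\ge L_j$ inputs and $u''$ contains the last $2L_{j-1}$. The tail bound above gives $\Pr(\|u''\|>\rho\sqrt n)\le2^{-R^2n/10}$. Let $\phi_\rho$ be the density of $\rho\gamma$. For any $\xi\in\RR^n$, we have $\|\xi-u\|^2\ge\frac12\|\xi-u'\|^2-\|u''\|^2$, and so
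\[
 \EE\phi_\rho(\xi-u)\le\rho^{-n}2^{-R^2n/10}+(2e)^{n/2}\,\EE\phi_{\sqrt2\rho}(\xi-u').
\]
The first term is at most 1 because $R^2\ge C\log K$. For independent uniform inputs, the coordinates of $u'$ are independent and have variance at least $1/6$. By the Berry--Esseen theorem, each then lies in an interval of length $\rho$ with probability $O(\rho+L_j^{-1/2})=O(\rho)$. By domination, the second term is at most $\Gamma_j2^{O(n)}$. As $\Gamma_j\ge1$, this completes the proof.
\end{proof}

\end{document}
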